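# A PSPACE/EXPSPACE Dichotomy for MKNF Hybrid Knowledge Bases with One Counter over ALC TBoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alberti, Zese, Riguzzi and Lamma gave an iterated fixpoint semantics to MKNF Hybrid Knowledge Bases with function symbols, motivated by the need to count. In this paper, we determine what counting costs. We consider normal rules with one counter variable, whose other variables range over database constants, and an $\mathcal{ALC}$ TBox that the rules may query through $\mathcal{EL}$ concepts. If the TBox has the disjunction property, the iterated fixpoint is eventually periodic, with at most exponential offset and period, and query answering is in PSPACE in data complexity. This holds even when reasoning in the TBox is NP-hard. For every other $\mathcal{ALC}$ TBox, some fixed negation-free program has doubly exponential periods and EXPSPACE-complete data complexity, and no program in the class does worse.

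## 1 Introduction

Many domains call for both the closed-world rules of Logic Programming and the open-world axioms of Description Logics (DLs). MKNF Hybrid Knowledge Bases (HKBs) [10] provide both, and Knorr et al. [6] defined an alternating fixpoint for them. Alberti et al. [1] added function symbols and extended that construction to an iterated fixpoint semantics. Their motivating example counts the spillovers of a virus with the numerals $0,s(0),s(s(0)),\dots$

Unrestricted function symbols make query answering undecidable, but that example needs only one counter. Without ontology and negation, rules with one counter form the language $\mathrm{Datalog}_{1S}$. Its least models are eventually periodic and its data complexity is PSPACE-complete [3]. Related decidable languages with negation are known under the answer set semantics [4]. It is natural to ask which ontologies can be combined with a counter at no extra cost, and what the others cost.

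In this paper, we answer this question for every $\mathcal{ALC}$ TBox. Rules may use negation, may refer to both earlier and later counter values, and may build terms from the counter and from database constants. They may query the TBox through *views*, which are fresh names for unions of $\mathcal{EL}$ concepts. We prove that data complexity stays in PSPACE for all such programs and views exactly when the TBox has the *disjunction property*. Otherwise it is EXPSPACE-complete for some of them.

The classification of individual TBoxes was initiated by Lutz and Wolter [9], for queries without rules. They showed that the disjunction property is necessary for tractability but not sufficient, unless P = NP. With a counter it becomes the exact boundary, and the separation needs no complexity assumption. Our lower bound combines the encoding of clauses in [11, 9] with the use of a set of possible worlds as an exponentially large memory, as in knowledge-based programs [7].

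The upper bound is the main difficulty, because the TBoxes it covers need not be rewritable into Datalog. We show, using the Hales–Jewett theorem, that the rest of the knowledge base affects an interval of counter values only through a small boundary condition. We also show that the clause of the semantics that falsifies classically refuted atoms can be replaced by a single pruning of the program and a final test.

Section 2 recalls the background. Section 3 defines HKBs with a counter and establishes the locality of their fixpoints. Section 4 proves the complexity bounds, and Section 5 concludes.

## 2 Background

In this section, we fix our notation for DLs and recall the semantics of [1].

### 2.1 Description Logics

$\mathcal{ALC}$ concepts are built from concept names and $\top$ with $\neg$, $\sqcap$ and $\exists R$; the other constructors are abbreviations. $\mathcal{EL}$ concepts are those built without $\neg$. A *TBox* is a finite set of inclusions $C\sqsubseteq D$, and an *ABox* is a finite set of atoms $A(u)$ and $R(u,v)$. Our ontologies are TBoxes, and assertions are written as program facts. Since there is no equality, distinct ground terms can be treated as individuals that denote distinct elements.

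**Definition 1 (Disjunction property, cf. [9]).** A TBox $\mathcal T$ has the *disjunction property* if the following holds for all ABoxes $S$, $\mathcal{EL}$ concepts $C_1,\dots,C_r$ and individuals $a_1,\dots,a_r$, with $r\ge1$: if $\mathcal T\cup S$ entails $C_1(a_1)\vee\dots\vee C_r(a_r)$, then it entails some $C_i(a_i)$.

Every $\mathcal{EL}$ TBox has this property. So do some intractable TBoxes, as the following instance of a construction of [9] shows.

**Example 1 (Hidden colours).** Let $K_i=\exists q_i.\forall r.Z$ for $i=1,2,3$, and take the axioms
$$\top\sqsubseteq\exists r.Z\sqcap\exists q_1.\top\sqcap\exists q_2.\top\sqcap\exists q_3.\top,\qquad \top\sqsubseteq K_1\sqcup K_2\sqcup K_3,\qquad K_i\sqcap\exists\mathit{edge}.K_i\sqsubseteq\bot .$$
An ABox whose $\mathit{edge}$ graph is not 3-colourable is unsatisfiable. Given a colouring, extend the ABox recursively as follows. Every element gets a new $r$-successor in $Z$ and a new $q_i$-successor for each $i$. The new $q_i$-successor of an element of colour $i$ is a *witness*. Every non-witness also gets a new $r$-successor outside $Z$. New elements have colour 1.

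In the result, $K_i$ holds exactly at colour $i$, so it is a model. It maps homomorphically into every model of the ABox and the first axiom, so every $\mathcal{EL}$ assertion true in it is entailed. Thus the TBox has the disjunction property, although its ABox satisfiability problem is NP-hard.

A *type* of a TBox $\mathcal O$ is the set of subconcepts of $\mathcal O$ satisfied by some element in some model of $\mathcal O$. For types $x,y$, write $x\to_R y$ if $C\in y$ implies $\exists R.C\in x$ for every subconcept $\exists R.C$.

We use the following standard fact. Let $S$ be a set of ground atoms. Suppose that $\tau$ assigns types to terms, with $A\in\tau(u)$ for all concept atoms $A(u)\in S$ and $\tau(u)\to_R\tau(v)$ for all role atoms $R(u,v)\in S$. Then $\mathcal O\cup S$ has a model in which each $u$ has type $\tau(u)$, and in which every true ground atom that is not a concept atom belongs to $S$. It is obtained by taking disjoint tree models for the types and joining their roots as $S$ prescribes.

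### 2.2 Iterated fixpoint semantics

An HKB with function symbols is a pair $\langle\mathcal O,\mathcal P\rangle$, where $\mathcal P$ is a finite set of normal rules. An atom is a *DL-atom* if its predicate occurs in $\mathcal O$. Let $G$ be the grounding of $\mathcal P$, and let $U$ be the set of its atoms.

A set $S\subseteq U$ is *satisfiable* if $\mathcal O\cup S$ is, and it *refutes* $a$ if $\mathcal O\cup S\models\neg a$. We put $\mathrm{Cn}(S)=\{a\in U\mid\mathcal O\cup S\models a\}$. In particular, $\mathrm{Cn}(S)=U$ if $S$ is unsatisfiable.

For a positive ground program $H$, let $\mathrm{Op}_H(X)$ consist of $\mathrm{Cn}(X)$ and the heads of the rules of $H$ whose bodies are contained in $X$. Its least fixpoint $\mathrm{LM}(H)$ is the least set closed under $H$ and $\mathrm{Cn}$.

The reduct $G/S$ is obtained by deleting the rules with a negated atom in $S$, and then all remaining negative literals. The program $G/\!/S$ consists of the rules of $G/S$ whose heads are not refuted by $S$. The operators
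$$\Gamma(S)=\mathrm{LM}(G/S),\qquad \Gamma'(S)=\mathrm{LM}(G/\!/S)$$
are antimonotonic.

We represent an interpretation by a pair $(T,N)$, where $T$ contains the true atoms and $N$ the atoms that are not false. Put $(T,N)\le(T',N')$ if $T\subseteq T'$ and $N\supseteq N'$. After complementing the set of false atoms, the operator of [1] reads
$$\mathit{IFP}(T,N)=\big(\mathrm{lfp}(X\mapsto\mathrm{Op}_{G/N}(X\cup T)),\ \mathrm{lfp}(X\mapsto\mathrm{Op}_{G/\!/T}(X\cap N))\big).$$
The *iterated fixpoint* is its least fixpoint. As in [8], we admit pairs with $T\not\subseteq N$, so we do not need to assume that the HKB is MKNF-coherent.

The next proposition is proved in [1] for function-free HKBs.

**Proposition 1.** *The iterated fixpoint is the least fixpoint of $\Phi(T,N)=(\Gamma(N),\Gamma'(T))$.*

*Proof.* Both operators are monotonic and $\Phi\le\mathit{IFP}$ pointwise, so $\mathrm{lfp}(\Phi)\le\mathrm{lfp}(\mathit{IFP})$.

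Let $(T,N)=\mathrm{lfp}(\Phi)$ and $(T',N')=\mathit{IFP}(T,N)$. Since $\mathrm{Op}_{G/N}(T)=T$, we have $T'\subseteq T$. Since $N'\subseteq\Gamma'(T)=N$, the set $N'$ is a fixpoint of $\mathrm{Op}_{G/\!/T}$, so $N'=N$. Thus $\mathit{IFP}(T,N)\le(T,N)$, which gives the converse inequality. ∎

## 3 HKBs with a counter

In this section, we define the language, divide its grounding into overlapping windows, and show that fixpoints can be restricted to intervals of windows.

### 3.1 Language

We distinguish some non-DL *database predicates*, which do not occur in the heads of the program. A *database* $\mathcal D$ is a finite set of facts for these predicates whose arguments are constants other than $0$. We identify $n$ with the numeral $s^n(0)$.

**Definition 2 (Counter program).** A *counter program* is a finite set $\mathcal P$ of normal rules, with a distinguished variable $Y$, such that:

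1. the non-DL predicate $\mathit{nat}$ has exactly the rules $\mathit{nat}(0)$ and $\mathit{nat}(s(Y))\leftarrow\mathit{nat}(Y)$;
2. every rule containing $Y$ has $\mathit{nat}(Y)$ in its positive body and does not contain $0$;
3. every other variable of a rule is an argument of a positive body atom with a database predicate;
4. the symbol $s$ occurs only in terms $s^i(Y)$ and $s^i(0)$.

Other function symbols are unrestricted. Counter programs are DL-safe. When displaying them, we omit the rules for $\mathit{nat}$ and the guard $\mathit{nat}(Y)$.

**Definition 3 (Views).** A set of *views* for a TBox $\mathcal T$ is a finite set $\mathcal V$ of inclusions $C\sqsubseteq Q$. Here $C$ is an $\mathcal{EL}$ concept, and $Q$ is a concept name that occurs neither in $\mathcal T$ nor in any left-hand side of $\mathcal V$.

We study the HKBs $\langle\mathcal O,\mathcal P\cup\mathcal D\rangle$ with $\mathcal O=\mathcal T\cup\mathcal V$, where only $\mathcal D$ varies. A rule instance is *proper* if it replaces $Y$ by a numeral and the other variables by constants of $\mathcal D$. *Query answering* takes $\mathcal D$ and an atom of a proper instance, and asks for the value of that atom in the iterated fixpoint.

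**Example 2 (Spillover).** In this variation on the example of [1], the term $v(X,Y)$ denotes the variant of virus $X$ after $Y$ spillovers. Let $\mathcal T=\{\exists\mathit{mutation}.\top\sqsubseteq\mathit{mutated}\}$, and let $\mathcal P$ be
$$\begin{aligned}
\mathit{count}(X,0)&\leftarrow\mathit{virus}(X).\\
\mathit{count}(X,s(Y))&\leftarrow\mathit{virus}(X),\mathit{count}(X,Y),\mathit{mutated}(v(X,Y)).\\
\mathit{mutation}(v(X,Y),v(X,s(Y)))&\leftarrow\mathit{virus}(X),\mathit{count}(X,Y),\mathbf{not}\ \mathit{contained}(X,Y).\\
\mathit{contained}(X,s(s(Y)))&\leftarrow\mathit{monitored}(X),\mathit{count}(X,Y).
\end{aligned}$$
The count of a monitored virus stops at 2, while that of any other virus takes every value. The TBox has the disjunction property. It loses the property if we add $\mathit{mutated}\sqsubseteq\mathit{mild}\sqcup\mathit{severe}$.

### 3.2 Windows and presentations

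Let $d$ be the largest $i$ such that $s^i$ occurs in $\mathcal P$. Let $U_n$ consist of the atoms obtained from atoms of $\mathcal P\cup\mathcal D$ as follows. Replace the variables other than $Y$ by constants of $\mathcal D$, and replace each maximal subterm $s^i(Y)$ or $s^i(0)$, independently, by a numeral in $[n,n+d]$. The size of $U_n$ is polynomial in $|\mathcal D|$, and the indices $n$ for which $U_n$ contains a given atom form an interval.

Let $G_n$ consist of the proper instances with $Y=n$. We put $\mathcal D$ and the proper instances of rules without $Y$ in $G_0$. All atoms of $G_n$ lie in $U_n$.

From now on, $G=\bigcup_nG_n$ and $U=\bigcup_nU_n$. Neither change affects query answering.

- Every improper instance has a positive body atom that is a database atom outside $\mathcal D$, or is $\mathit{nat}(t)$ with $t$ not a numeral. The least model of a reduct of the proper instances either contains no such atom or, being unsatisfiable, contains all atoms. In both cases it is closed under the improper instances.
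- Every value of $\Gamma$ or $\Gamma'$ is the set of consequences of some heads of $G$. The reducts by such a value do not depend on which additional atoms $U$ contains. So the fixpoints for different choices of $U$ correspond, preserving the order and the values of the atoms of $G$.

The *shift* $\sigma$ adds one to every maximal numeral. It is injective, and $\sigma(U_n)=U_{n+1}$. We regard ground programs as sequences $H=(H_n)$, where $H_n$ is a set of rules over $U_n$.

For $p\ge1$, a program is *$(o,p)$-periodic* if $H_{n+p}=\sigma^p(H_n)$ for all $n\ge o$. A set $X\subseteq U$ is $(o,p)$-periodic if the sequence $(X\cap U_n)$ satisfies the same condition. For example, $G$ is $(1,1)$-periodic.

We next describe entailment by local constraints that are closed under a product.

**Definition 4 (Presentation).** A *presentation* consists of:

- a finite set $B\supseteq\{0,1\}$, independent of $\mathcal D$, with a binary operation $\cdot$ that is conjunction on $\{0,1\}$;
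- finite sets $W_n$ of variables, called *windows*, with $W_n\cap U=U_n$, such that each variable occurs in an interval of windows and $\sigma$ extends to an injection with $\sigma(W_n)=W_{n+1}$;
- sets $\Lambda_n\subseteq B^{W_n}$, which are shifts of one another, give values in $\{0,1\}$ to atoms, and are closed under the pointwise product.

A *world* is an assignment to all variables whose restriction to each $W_n$ lies in $\Lambda_n$. An atom is true in it if it has value 1. We require that every $S\subseteq U$ is satisfiable exactly when it is true in some world, and that $\mathrm{Cn}(S)$ is the set of atoms true in all such worlds.

The *width* is $w=|\mathcal D|+|W_0|$. The windows up to shift, and membership in $\Lambda_0$, must be computable in space polynomial in $w$.

The product need not be associative, commutative or idempotent.

**Proposition 2.** *There is always a presentation of width $2^{\mathrm{poly}(|\mathcal D|)}$. If $\mathcal T$ has the disjunction property, there is one of width $\mathrm{poly}(|\mathcal D|)$.*

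*Proof.* Let $W^0_n$ consist of the atoms of $U_n$ and their arguments. Let $\Lambda^0_n$ contain the assignments $\mu$ of types to terms and truth values to atoms such that:

- a concept atom $A(u)$ is true if and only if $A\in\mu(u)$;
- a role atom $R(u,v)$ is true only if $\mu(u)\to_R\mu(v)$.

By Section 2.1, the resulting *basic worlds* make true exactly the same subsets of $U$ as the models of $\mathcal O$. It remains to supply a product.

Suppose that $\mathcal T$ has the disjunction property. Then $\mathcal O$ has it for disjunctions of concept atoms. Indeed, each view name $Q$ can be interpreted as the union of its left-hand sides and its asserted instances. Hence, in an entailed disjunction, an unasserted disjunct $Q(u)$ can be replaced by the disjuncts $C(u)$ with $C\sqsubseteq Q\in\mathcal V$, and Definition 1 applies.

Consider the ABox whose individuals are the pairs of types. It contains $A((x,y))$ when $A\in x\cap y$, and $R((x,y),(x',y'))$ when $x\to_Rx'$ and $y\to_Ry'$. Each of the two projections gives a model, so no other concept atom over these individuals and the names of $\mathcal O$ is entailed. Therefore one model falsifies all these other atoms at once. Let $x\cdot y$ be the type of $(x,y)$ in that model. Then
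$$A\in x\cdot y\iff A\in x\cap y,\qquad\qquad x\to_Rx',\ y\to_Ry'\ \Longrightarrow\ x\cdot y\to_Rx'\cdot y'.$$
Let $B$ consist of $0$, $1$ and the types, with mixed products defined arbitrarily. By the two displayed properties, $\Lambda^0_n$ is closed under products.

For an arbitrary $\mathcal T$, take $B=\{0,1\}$ and a new variable $[\mu,n]$ for each $\mu\in\Lambda^0_n$. An assignment selects the set $E_n$ of those $\mu$ for which $[\mu,n]$ has value 0. Let $W_n$ contain $U_n$ and the new variables of indices $n$ and $n+1$. Let $\Lambda_n$ require that:

- $E_n$ is nonempty;
- every member of $E_n$ agrees with some member of $E_{n+1}$ on their common variables, and vice versa;
- an atom of $U_n$ is true exactly when it is true in all members of $E_n$.

The product takes unions of the selected sets, so it preserves these conditions. Every basic world gives a world with singleton sets $E_n$. Conversely, in any world, each member of each $E_n$ extends in both directions to a basic world passing through all the selected sets. So the true atoms of a world are those common to a nonempty family of basic worlds. Satisfiability and consequences are therefore unchanged. ∎

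### 3.3 Local fixpoints

Fix a presentation. For a nonempty interval $J\subseteq\mathbb N$, put $W_J=\bigcup_{n\in J}W_n$ and $U_J=\bigcup_{n\in J}U_n$. The *boundary* $\partial J$ is the first window of $J$, together with the last if $J$ is finite. A *boundary condition* $\beta$ assigns to each $v\in\partial J$ a possibly empty set $\beta(v)\subseteq B$ closed under products. It takes $O(w)$ bits. The condition $*$ allows all values.

For a positive program $H$, a *solution* of $(J,\beta,H)$ is an assignment to $W_J$ that respects $\beta$ and, for all $n\in J$, satisfies $\Lambda_n$ and the rules of $H_n$ read as implications. Solutions are closed under products, since the models of Horn clauses are closed under conjunction.

Let $\mathrm{LM}(J,\beta,H)$ be the set of atoms of $U_J$ true in all solutions. It grows when $H$ grows or $\beta$ shrinks.

**Proposition 3.** $\mathrm{LM}(\mathbb N,*,H)=\mathrm{LM}(H)$.

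*Proof.* The true atoms of a solution are closed under $H$ and $\mathrm{Cn}$, so they include $X=\mathrm{LM}(H)$. If $X=U$, we are done. Otherwise, for each $a\notin X$ there is a world in which $X$ is true and $a$ is false. Products of these worlds falsify any finite set of atoms outside $X$. By compactness, some world makes exactly $X$ true, and this world is a solution. ∎

For $J'\subseteq J$, the *trace* $\mathrm{tr}(\beta,H)$ assigns to each $v\in\partial J'$ the set of values that $v$ takes in solutions of $(J,\beta,H)$. It is a boundary condition on $J'$, and it shrinks when $H$ grows.

The trace forgets all correlations between boundary variables. The next proposition shows that this loses no consequences. It is related to a theorem of Barto, Kozik and Willard [2] on relations that absorb the constant tuples.

We use the Hales–Jewett theorem [5]: for all $k,c\ge1$ there is an $m$ such that every $c$-colouring of $\{1,\dots,k\}^m$ has a monochromatic line. A line is given by a word $z\in\{1,\dots,k,\diamond\}^m$ containing $\diamond$. It consists of the words $z[1],\dots,z[k]$, where $z[i]$ replaces every $\diamond$ by $i$.

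**Proposition 4 (Locality).** *For intervals $J'\subseteq J$,*
$$\mathrm{LM}(J,\beta,H)\cap U_{J'}=\mathrm{LM}(J',\mathrm{tr}(\beta,H),H).$$

*Proof.* Call the solutions of $(J,\beta,H)$ global, and those of $(J',\mathrm{tr}(\beta,H),H)$ local. Global solutions restrict to local ones, which proves $\supseteq$.

For $\subseteq$, let $\mu$ be a local solution with $\mu(a)=0$. We construct a global solution that falsifies $a$. Let $\partial J'=\{v_1,\dots,v_k\}$. By the definition of the trace, there are global solutions $\lambda_i$ with $\lambda_i(v_i)=\mu(v_i)$. For $x\in\{1,\dots,k\}^m$, the product
$$\lambda_x=(\cdots(\lambda_{x_1}\cdot\lambda_{x_2})\cdots)\cdot\lambda_{x_m}$$
is a global solution. Colour $x$ by the restriction of $\lambda_x$ to $\partial J'$. There are at most $|B|^k$ colours, so for large $m$ there is a monochromatic line $z$.

Let $\nu$ be the corresponding product along $z$, taken on $W_{J'}$, with $\mu$ as the factor at every $\diamond$. It is a local solution. Since $\mu$ is one of its factors, $\nu(a)=0$. For each $i$,
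$$\nu(v_i)=\lambda_{z[i]}(v_i)=\lambda_{z[1]}(v_i).$$
The first equality holds because $\mu(v_i)=\lambda_i(v_i)$, and the second because the line is monochromatic.

A variable of $W_{J'}$ that lies in $\partial J$, or in a window outside $J'$, belongs to $\partial J'$. Hence the assignment equal to $\nu$ on $W_{J'}$ and to $\lambda_{z[1]}$ elsewhere is a global solution, and it falsifies $a$. ∎

Locality extends to negation. Let $F=(F_n)$ be a normal ground program, and let $\boldsymbol\beta=(\beta^-,\beta^+)$ be a pair of boundary conditions on $J$. The operator
$$\Delta_{J,\boldsymbol\beta}(S)=\mathrm{LM}\big(J,\beta^+,F/\mathrm{LM}(J,\beta^-,F/S)\big)$$
is monotonic on the subsets of $U_J$. We denote its least fixpoint by $\mathrm{WF}(J,\boldsymbol\beta)$.

**Proposition 5.** *For intervals $J'\subseteq J$ and every $\boldsymbol\beta$, there is a pair $\boldsymbol\gamma$ such that $\mathrm{WF}(J,\boldsymbol\beta)\cap U_{J'}=\mathrm{WF}(J',\boldsymbol\gamma)$.*

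*Proof.* Put
$$T=\mathrm{WF}(J,\boldsymbol\beta),\quad N=\mathrm{LM}(J,\beta^-,F/T),\quad\gamma^-=\mathrm{tr}(\beta^-,F/T),\quad\gamma^+=\mathrm{tr}(\beta^+,F/N).$$
On the windows of $J'$, a reduct $F/S$ depends only on $S\cap U_{J'}$. By Proposition 4, $T\cap U_{J'}$ is thus a fixpoint of $\Delta_{J',\boldsymbol\gamma}$. So it contains $T'=\mathrm{WF}(J',\boldsymbol\gamma)$.

For the converse, let $Z=T'\cup(T\setminus U_{J'})$ and $N_Z=\mathrm{LM}(J,\beta^-,F/Z)$. Since $Z\subseteq T$, we have $N_Z\supseteq N$ and $\mathrm{tr}(\beta^-,F/Z)\subseteq\gamma^-$. Proposition 4 gives
$$N_Z\cap U_{J'}\supseteq\mathrm{LM}(J',\gamma^-,F/T').$$
Since $N_Z\supseteq N$, we have $\Delta_{J,\boldsymbol\beta}(Z)\subseteq T$ and $\mathrm{tr}(\beta^+,F/N_Z)\supseteq\gamma^+$. Proposition 4 now gives
$$\Delta_{J,\boldsymbol\beta}(Z)\cap U_{J'}\subseteq\mathrm{LM}(J',\gamma^+,F/N_Z)\subseteq\Delta_{J',\boldsymbol\gamma}(T')=T'.$$
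Therefore $\Delta_{J,\boldsymbol\beta}(Z)\subseteq Z$. It follows that $T\subseteq Z$, that is, $T\cap U_{J'}\subseteq T'$. ∎

## 4 Properties

In this section, we first remove refutation from the iteration, since Proposition 4 says nothing about refuted atoms. We then prove the upper and lower bounds.

### 4.1 Refutation is needed only once

Let $T_1=\Gamma(U)$, the set of consequences of the negation-free rules, and let $N_2=\Gamma'(T_1)$. Let $G^\circ$ consist of the rules of $G$ with head in $N_2$, and put
$$\Gamma^\circ(S)=\mathrm{LM}(G^\circ/S),\qquad T^\circ=\mathrm{lfp}(\Gamma^\circ\Gamma^\circ),\qquad N^\circ=\Gamma^\circ(T^\circ).$$
The following result holds for all HKBs with function symbols.

**Proposition 6.** *The iterated fixpoint $(T,N)$ equals:*

1. *$(T_1,U)$, if $T_1$ is satisfiable and $N_2$ is not;*
2. *$(T^\circ,N^\circ)$, if $T_1$ and $N_2$ are satisfiable and $\Gamma(N^\circ)=T^\circ$;*
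3. *$(U,\mathrm{Cn}(\emptyset))$ otherwise.*

*Proof.* By Proposition 1, $T=\Gamma(N)\supseteq T_1$ and $N=\Gamma'(T)$. If $T$ is unsatisfiable, then $T=U$ and all heads are refuted, so $N=\mathrm{Cn}(\emptyset)$. This covers the case where $T_1$ is unsatisfiable.

In case 1 we have $N_2=U$. So $(T_1,U)$ is a fixpoint of $\Phi$ below $(T,N)$, and the two are equal.

Now let $T_1$ and $N_2$ be satisfiable. The rules that derive $T_1$ are negation-free and have heads in $T_1$. Hence
$$T_1\subseteq\Gamma'(S)\quad\text{for every satisfiable }S\supseteq T_1.\tag{1}$$
In particular, $T_1\subseteq N_2$. We establish three facts.

(a) *If $T_1\subseteq S\subseteq N_2$, then $\Gamma'(S)=\Gamma^\circ(S)$.* The set $S$ refutes no atom of $N_2$, so $G^\circ/S\subseteq G/\!/S$. Conversely, $\Gamma'(S)\subseteq\Gamma'(T_1)=N_2$, so only rules with head in $N_2$ are used to derive $\Gamma'(S)$.

(b) *If $\Gamma(S)\subseteq N_2$, then $\Gamma(S)=\Gamma^\circ(S)$.* Again, only rules with head in $N_2$ are used. Consequently $T_1=\Gamma^\circ(U)\subseteq T^\circ$. Also $T^\circ\subseteq N_2$, because $N_2$ is closed under $\mathrm{Cn}$ and contains all heads of $G^\circ$.

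(c) *If $T$ is satisfiable, then $T\subseteq N_2$.* By (1), $T_1\subseteq N$, so $G/N\subseteq G/T_1$. The rules that derive $T$ have heads in $T$, and $T_1$ does not refute these heads. So those rules belong to $G/\!/T_1$.

Suppose that $T$ is satisfiable. By (a)–(c), $N=\Gamma^\circ(T)$ and $T=\Gamma^\circ(N)$. Hence $T^\circ\subseteq T$ and $N^\circ\supseteq N$. Then $\Gamma(N^\circ)\subseteq T\subseteq N_2$, and (b) gives $\Gamma(N^\circ)=T^\circ$. So if this equation fails, $T$ is unsatisfiable and the value in case 3 follows.

If the equation holds, then $(T^\circ,N^\circ)$ is a fixpoint of $\Phi$ by (a). Thus $T\subseteq T^\circ\subseteq N_2$, and $T$ is satisfiable. The previous paragraph then gives $T=T^\circ$ and $N=N^\circ$. ∎

### 4.2 Upper bounds

In this subsection, *polynomial* means polynomial in the width $w$, and *exponential* means at most $2^{\mathrm{poly}(w)}$. The contents of a window are represented by their shift to window 0.

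A set of atoms or a program, depending on $\mathcal D$, is *tame* if two things can be computed in polynomial space: exponential numbers $o,p$ for which it is $(o,p)$-periodic, and its contents in any given window up to $o+p$. A fixed number of tame objects have a common exponential offset and period. Hence reducts of tame programs by tame sets are tame, and inclusion between tame sets is decidable in polynomial space. All constructions below are uniform in the algorithms that supply their arguments.

We repeatedly use the following *path search*. Consider the graph whose vertices are the pairs $(n,\mu)$ with $\mu\in\Lambda_n$ satisfying $H_n$. There is an edge from $(n,\mu)$ to $(n+1,\mu')$ if $\mu$ and $\mu'$ agree on their common variables. Solutions are the paths that span $J$ and respect $\beta$.

- If $J$ is finite with exponential endpoints, Savitch's theorem decides membership in $\mathrm{LM}(J,\beta,H)$ in polynomial space, plus the space of a subroutine that supplies $H$.
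- If $J=\mathbb N$ and $H$ is tame, identify position $o+p$ with position $o$. Solutions become the infinite paths from position 0 in a finite graph of exponential size. We can decide in polynomial space whether one of them visits a given set of vertices. By increasing $o$, we can single out any window of exponential index.

In particular, by treating a tame set as a program of facts, we can decide whether it is satisfiable and whether it refutes a given atom of such a window.

**Proposition 7.** *If a positive program $H$ is tame, then so is $\mathrm{LM}(H)$.*

*Proof.* Let $H$ be $(o,p)$-periodic. Up to shift, there are at most $c=2^{|B|w}$ boundary conditions on an interval $[n,\infty)$. So two indices $n<n'$ among $o,o+p,\dots,o+cp$ give the same trace $\mathrm{tr}(*,H)$ up to shift. By Propositions 3 and 4, $\mathrm{LM}(H)$ is $(n,n'-n)$-periodic. Path search computes the traces and decides membership. ∎

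**Proposition 8.** *If a normal program $F$ is tame, then so is $\mathrm{WF}(\mathbb N,(*,*))$.*

*Proof.* We first decide membership in $\mathrm{WF}(J,\boldsymbol\beta)$ for finite intervals with exponential endpoints. For one window, iterate $\Delta_{J,\boldsymbol\beta}$ directly. Otherwise, split $J$ into halves $J_1,J_2$. Each choice of $\boldsymbol\gamma_1,\boldsymbol\gamma_2$ gives a candidate
$$Z=\mathrm{WF}(J_1,\boldsymbol\gamma_1)\cup\mathrm{WF}(J_2,\boldsymbol\gamma_2).$$
Accept the candidate if $\Delta_{J,\boldsymbol\beta}(Z)\subseteq Z$. Every accepted candidate contains $\mathrm{WF}(J,\boldsymbol\beta)$, and by Proposition 5 one of them equals it. So an atom belongs to this fixpoint exactly when it belongs to all accepted candidates.

Only $\boldsymbol\gamma_1$ and $\boldsymbol\gamma_2$ are stored; membership in $Z$ is recomputed recursively whenever it is needed. Acceptance is tested atom by atom, with two nested path searches. Each level of the recursion uses polynomial space, and its depth $\lceil\log_2|J|\rceil$ is polynomial.

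Now let $X=\mathrm{WF}(\mathbb N,(*,*))$, and let $F$ be $(o,p)$-periodic. Apply Proposition 5 to the intervals $[o+jp,\infty)$ for $0\le j\le2^{2|B|w}$. Two of them receive the same pair of boundary conditions up to shift. Thus $X$ is $(n,n'-n)$-periodic for some $n<n'\le L$, where $L=o+2^{2|B|w}p$.

Enumerate all $n<n'\le L$ and all pairs $\boldsymbol\gamma$ on $[0,n']$. If $\mathrm{WF}([0,n'],\boldsymbol\gamma)$ has the same contents in windows $n$ and $n'$ up to shift, it extends uniquely to an $(n,n'-n)$-periodic set $Z$. This set is tame by the first part of the proof.

Accept $Z$ if $\Delta_{\mathbb N,(*,*)}(Z)\subseteq Z$, which is decided by two applications of Proposition 7. Every accepted set contains $X$. By Proposition 5, applied to $[0,n']$, one of them equals $X$. We find it by testing inclusions between the accepted sets. ∎

**Proposition 9.** *The set $T_1$ is tame. If it is satisfiable, then $N_2$ is tame.*

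*Proof.* The first claim follows from Proposition 7. Let $T_1$ be satisfiable, so that $T_1\subseteq N_2$ by the argument for (1). Put $H=G/T_1$ and $H'=G/\!/T_1$, and let $H$ and $T_1$ be $(o,p)$-periodic. We have no exponential bound on the period of $H'$, so we bound that of $N_2=\mathrm{LM}(H')$ directly.

Assume first that $N_2$ is satisfiable. Call a rule of $H$ *active* if its body is contained in $N_2$. An active rule belongs to $H'$ exactly when its head is in $N_2$. Moreover,
$$\text{if }H''\subseteq H\text{ has the same active rules as }H',\text{ then }\mathrm{LM}(H'')=N_2.\tag{2}$$
Indeed, $N_2$ is closed under $H''$, so $\mathrm{LM}(H'')\subseteq N_2$. It follows that $\mathrm{LM}(H'')$ is closed under $H'$, which gives equality.

Fix a world $\lambda$ in which $N_2$ is true. For each $n$, define a program $H^{(n)}$. Before window $n$ it agrees with $H'$. From window $n$ on, it contains the rules of $H$ whose head is true in some assignment to $W_{[n,\infty)}$ that

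- satisfies $\Lambda_i$ for all $i\ge n$,
- makes $T_1\cap U_{[n,\infty)}$ true, and
- agrees with $\lambda$ on $W_n$.

Extended by $\lambda$, such an assignment is a world in which $T_1$ is true. Hence $H^{(n)}\subseteq H'$. The restriction of $\lambda$ itself shows that $H^{(n)}$ contains the active rules of $H'$. By (2) and Proposition 4,
$$N_2\cap U_{[n,\infty)}=\mathrm{LM}\big([n,\infty),\mathrm{tr}(*,H^{(n)}),H^{(n)}\big).$$
For $n\in o+p\mathbb N$, the right-hand side is determined up to shift by the trace and the restriction of $\lambda$ to $W_n$. Therefore $N_2$ is $(o',p')$-periodic for some pair with
$$o'\ge o,\qquad p\mid p',\qquad o'+p'\le o+|B|^w2^{|B|w}p.\tag{3}$$

We now give the algorithm, which does not assume that $N_2$ is satisfiable. For each pair satisfying (3), let $H^{o',p'}\subseteq H$ be the $(o',p')$-periodic program that agrees with $H'$ before window $o'+p'$. It is tame by path search, so its least model $Z$ is tame.

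Accept $Z$ if it is closed under $H'$. This fails exactly when some rule of $H$ has its body in $Z$, its head outside $Z$, and its head true in a world where $T_1$ is true. Path search decides this, using a common period of $H$, $Z$ and $T_1$.

Every accepted set contains $N_2$. If $N_2$ is satisfiable, take the pair found above. The active rules of $H$ and of $H'$ then form $(o',p')$-periodic sequences. So $H^{o',p'}$ has the same active rules as $H'$, and $Z=N_2$ by (2). If $N_2$ is unsatisfiable, it equals $U$. In both cases, $N_2$ is the least accepted set, or $U$ if no set is accepted. ∎

**Theorem 1.** *Fix an $\mathcal{ALC}$ TBox $\mathcal T$, a set of views and a counter program.*

1. *Query answering is in EXPSPACE. Both components of the iterated fixpoint are $(o,p)$-periodic with $o+p\le2^{2^{\mathrm{poly}(|\mathcal D|)}}$.*
2. *If $\mathcal T$ has the disjunction property, query answering is in PSPACE, and one can take $o+p\le2^{\mathrm{poly}(|\mathcal D|)}$.*

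*Proof.* The sets $U$, $\mathrm{Cn}(\emptyset)=\mathrm{LM}(\emptyset)$ and $T_1$ are tame. If $T_1$ is satisfiable, then $N_2$ and hence $G^\circ$ are tame by Proposition 9. So $T^\circ$ is tame by Propositions 3 and 8, and $N^\circ$ and $\Gamma(N^\circ)$ are tame by Proposition 7.

We can therefore decide in polynomial space which case of Proposition 6 holds, and in each case the iterated fixpoint is tame. The two widths in Proposition 2 give the two claims. ∎

For function-free HKBs, the fixpoint $(T,N)$ defines a three-valued MKNF model exactly when $T\subseteq N$ and $\Gamma(T)$ is satisfiable [8, Theorem 5]. For counter programs, this condition can be tested within the bounds of Theorem 1, since all three sets are tame.

### 4.3 Lower bounds

When the disjunction property fails, the ontology can act as a satisfiability solver to which the rules keep adding clauses. We use this solver to store an exponentially long tape.

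**Theorem 2.** *Let $\mathcal T$ be an $\mathcal{ALC}$ TBox without the disjunction property. There are a set of views and a negation-free counter program such that:*

1. *query answering is EXPSPACE-hard;*
2. *for each $k$ there is a database of size polynomial in $k$ for which every period of the set of true atoms is at least $2^{2^k}$.*

*Both claims hold on databases for which the iterated fixpoint has the form $(T,T)$ with $T$ satisfiable.*

*Proof.* Choose an ABox $S_0$ and an entailed disjunction $C_1(a_1)\vee\dots\vee C_r(a_r)$ that violate Definition 1, with $r$ minimal. Then $r\ge2$, and for each $i$ there is a model $I_i$ of $\mathcal T\cup S_0$ in which only the $i$-th disjunct holds.

*The views.* Take a fresh concept name $Q$ and fresh roles $e$ and $l_{j,i}$, for $1\le j\le3$ and $1\le i\le r$. For every concept
$$E=\exists l_{1,i_1}.C_{i_1}\sqcap\exists l_{2,i_2}.C_{i_2}\sqcap\exists l_{3,i_3}.C_{i_3},\tag{4}$$
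include the views $\exists e.E\sqsubseteq Q$ and $\exists e.\exists e.E\sqsubseteq Q$.

*The program.* The database lists propositional variables by facts $\mathit{var}(x)$. Each has a copy $x[n]$ for every $n$. The database also describes clause schemes $K$ with three literals, possibly repeated. The fact $\mathit{pos}_{j,\delta}(K,x)$, for $\delta\in\{0,1\}$, says that literal $j$ of the clause $K[n]$ is $x[n+\delta]$. The fact $\mathit{neg}_{j,\delta}(K,x)$ says that it is $\neg x[n+\delta]$.

For each atom of $S_0$, replace every individual $a$ by the term $f_a(X,Y)$, and make the result the head of a rule with body $\mathit{var}(X)$. This gives each $x[n]$ its own copy of $S_0$. The remaining rules are
$$\begin{aligned}
l_{j,1}(c(K,Y),f_{a_1}(X,s^\delta(Y)))&\leftarrow\mathit{neg}_{j,\delta}(K,X).\\
l_{j,i}(c(K,Y),f_{a_i}(X,s^\delta(Y)))&\leftarrow\mathit{pos}_{j,\delta}(K,X).\qquad(2\le i\le r)\\
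e(\mathit{store},c(K,0))&\leftarrow\mathit{initial}(K).\\
e(\mathit{store},c(K,Y))&\leftarrow\mathit{always}(K).\\
e(h(K,Y),\mathit{store})&\leftarrow\mathit{test}(K).\\
e(h(K,Y),c(K,Y))&\leftarrow\mathit{test}(K).\\
e(\mathit{store},c(K',Y))&\leftarrow\mathit{learn}(K,K'),Q(h(K,Y)).\\
\mathit{accept}&\leftarrow\mathit{goal}(K),Q(h(K,Y)).
\end{aligned}$$

Let $S$ consist of the atoms produced by all rules except the last two, together with any further atoms $e(\mathit{store},c(K,n))$ for clause schemes $K$. Let $\Sigma$ be the set of *stored* clauses, namely the $K[n]$ with $e(\mathit{store},c(K,n))\in S$. We claim that $S$ is satisfiable and that, whenever $\mathit{test}(K)$ holds,
$$\mathcal O\cup S\models Q(h(K,n))\iff\Sigma\cup\{K[n]\}\text{ is unsatisfiable}.\tag{5}$$

Given a model of $\mathcal O\cup S$, let $x[n]$ be true if $C_1(f_{a_1}(x,n))$ holds. If $x[n]$ is false, some other disjunct holds in its copy of $S_0$. So the term representing a false clause belongs to one of the concepts (4). The views then give the implication from right to left.

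Conversely, take any propositional valuation. Form the disjoint union of a copy of $I_1$ for each true $x[n]$, a copy of $I_2$ for each false one, and a model of $\mathcal T$ for each remaining term. Interpret the fresh roles by the edges in $S$, and $Q$ by the union of its left-hand sides. This is a model of $\mathcal O\cup S$. In it, only terms representing false clauses belong to a concept (4). If the valuation satisfies $\Sigma\cup\{K[n]\}$, then $Q(h(K,n))$ is false. This proves the claim.

*The database.* Consider a deterministic Turing machine that stays within $2^k$ binary cells, initially zero, and whose halting states loop. Deciding whether it reaches an accepting state, given the machine and $k$ in unary, is EXPSPACE-complete; an input can be built into the control.

Use propositional variables $q$ for the control state and the head address, $b$ for the scanned bit, $z$ for an arbitrary $k$-bit address, and $m$ for the contents of cell $z$. With auxiliary variables for circuit gates, polynomially many $\mathit{always}$ clauses express the following:

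- $z[n+1]=z[n]$;
- $q[n+1]$ is obtained from $q[n]$ and $b[n]$ by one transition;
- $m[n+1]$ is the bit written by that transition if $z[n]$ is the head address in $q[n]$, and is $m[n]$ otherwise;
- for $i=0,1$, the variable $y_i[n]$ is true exactly when $z[n]$ is that head address and $m[n]=i$;
- the variable $g[n]$ is true exactly when the state in $q[n]$ is accepting.

The $\mathit{initial}$ clauses fix $q[0]$ and set $m[0]=0$. The unit clauses $y_0$, $y_1$ and $\neg g$ are the tests. Finally, add $\mathit{learn}(y_0,b)$, $\mathit{learn}(y_1,\neg b)$ and $\mathit{goal}(\neg g)$.

*Correctness.* For each address $\zeta$, let $v_\zeta$ be the valuation in which $z=\zeta$, the variables $q$ and $b$ follow the run, and $m$ follows cell $\zeta$. The other variables take the values given by their definitions.

Every clause ever stored is true in all $v_\zeta$, by induction on its derivation. This is clear for the $\mathit{initial}$ and $\mathit{always}$ clauses. Suppose that $Q(h(y_i,n))$ is derived, and let $\zeta$ be the head address at time $n$. By (5), $v_\zeta$ falsifies $y_i[n]$. So the scanned bit is not $i$, and the newly stored unit clause is correct.

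The correct unit clause for $b[n]$ is eventually stored, by induction on $n$. Once those for the earlier times are stored, any valuation satisfying $\Sigma$ agrees with some $v_\zeta$ on $z$, $q$ and $m$ up to time $n$. It therefore falsifies $y_i[n]$, where $i$ is the complement of the scanned bit. By (5), the required clause is learned.

It follows from (5) that $Q(h(\neg g,n))$ is derived exactly when the state at time $n$ is accepting. The least model $T$ is satisfiable and the program is negation-free, so the iterated fixpoint is $(T,T)$. The query $\mathit{accept}$ gives claim 1.

For claim 2, take a machine that uses $O(2^k)$ cells to increment a counter of $2^k$ bits forever. Let it spend one step in an accepting state at each overflow. Then $Q(h(\neg g,n))$ is true for infinitely many $n$, any two of which differ by at least $2^{2^k}$. ∎

**Corollary 1 (Dichotomy).** *Let $\mathcal T$ be a satisfiable $\mathcal{ALC}$ TBox. If it has the disjunction property, query answering is in PSPACE for all fixed views and counter programs, and is PSPACE-complete for some. Otherwise, it is in EXPSPACE for all of them and is EXPSPACE-complete for some.*

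*Proof.* Only PSPACE-hardness remains. As for $\mathrm{Datalog}_{1S}$ [3], it needs neither DL-atoms nor negation. Describe a machine with a circular tape of polynomial length in the database, and use the rule
$$\begin{aligned}\mathit{cell}(X_2,A,s(Y))\leftarrow{}&\mathit{next}(X_1,X_2),\mathit{next}(X_2,X_3),\mathit{step}(A_1,A_2,A_3,A),\\&\mathit{cell}(X_1,A_1,Y),\mathit{cell}(X_2,A_2,Y),\mathit{cell}(X_3,A_3,Y).\end{aligned}$$
One further rule copies the initial configuration to time 0, and another detects an accepting state. ∎

## 5 Conclusions and future work

We classified the data complexity of the iterated fixpoint semantics for counter programs over $\mathcal{ALC}$ TBoxes with $\mathcal{EL}$ views. With the disjunction property, the ontology and negation add nothing to the PSPACE complexity of counting. Without it, the complexity rises to EXPSPACE and the period can be doubly exponential.

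Two questions remain open. The first is the classification without views: Theorem 1 still applies, but Theorem 2 uses views to read the clauses. The second concerns DLs with equality, such as those with functional roles, where the ontology can identify terms from different windows.

## References

[1] M. Alberti, R. Zese, F. Riguzzi & E. Lamma (2022): *An Iterative Fixpoint Semantics for MKNF Hybrid Knowledge Bases with Function Symbols.* ICLP 2022, EPTCS 364, pp. 65–78. arXiv:2208.03092.

[2] L. Barto, M. Kozik & R. Willard (2012): *Near Unanimity Constraints Have Bounded Pathwidth Duality.* LICS 2012.

[3] J. Chomicki & T. Imieliński (1988): *Temporal Deductive Databases and Infinite Objects.* PODS 1988.

[4] T. Eiter & M. Šimkus (2009): *Bidirectional Answer Set Programs with Function Symbols.* IJCAI 2009.

[5] A. W. Hales & R. I. Jewett (1963): *Regularity and Positional Games.* Transactions of the AMS 106, pp. 222–229.

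[6] M. Knorr, J. J. Alferes & P. Hitzler (2011): *Local Closed World Reasoning with Description Logics under the Well-Founded Semantics.* Artificial Intelligence 175(9–10).

[7] J. Lang & B. Zanuttini (2012): *Knowledge-Based Programs as Plans: The Complexity of Plan Verification.* ECAI 2012, pp. 504–509.

[8] F. Liu & J.-H. You (2022): *Alternating Fixpoint Operator for Hybrid MKNF Knowledge Bases as an Approximator of AFT.* Theory and Practice of Logic Programming 22(2). arXiv:2105.11071.

[9] C. Lutz & F. Wolter (2017): *The Data Complexity of Description Logic Ontologies.* Logical Methods in Computer Science 13(4). arXiv:1611.02453.

[10] B. Motik & R. Rosati (2010): *Reconciling Description Logics and Rules.* Journal of the ACM 57(5).

[11] A. Schaerf (1993): *On the Complexity of the Instance Checking Problem in Concept Languages with Existential Quantification.* Journal of Intelligent Information Systems 2(3).
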